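# Private Prediction and Erasure Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A private prediction algorithm answers a query with a single label that is differentially private with respect to the training data. The known general bounds on its sample complexity depend only on the VC dimension $d$ and are separated by a logarithmic factor. We show that the VC dimension cannot determine this factor, and we identify a parameter that nearly does.

For every class of Boolean functions, the optimal PAC error of $\varepsilon$-private prediction from $n$ examples equals the optimal *log loss* of non-private prediction from $\varepsilon n$ examples, up to a factor of order $\min\{\log d,\log\log(\varepsilon n/d)\}$. Both are governed by the largest erasure entropy of a distribution over labelings in the class. The result extends to $(\varepsilon,\delta)$-privacy, including uniform stability. It gives the sample complexity up to universal constants, in all parameters, for thresholds, parities, unions of intervals and halfspaces. We also show that agnostic learning with $\varepsilon$-private prediction and excess error $\alpha$ is possible from $O(1/(\alpha\varepsilon)+1/\alpha^2)$ examples exactly for the classes of finite star number.

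## 1 Introduction and problem formulation

A model trained on sensitive records often need not be published, because its users only want its predictions. Dwork and Feldman [DF18] proposed to require differential privacy [DMNS06] of the predictions alone. They showed that every class of finite VC dimension can be learned under this requirement, including classes for which no private model can be released.

**Definition 1.1 ([DF18]).** An algorithm $M$ that maps a dataset $S\in(X\times\{0,1\})^n$ and a point $x\in X$ to a label is an *$(\varepsilon,\delta)$-private prediction algorithm* if
$$\Pr[M(S,x)=y]\le e^\varepsilon\Pr[M(S',x)=y]+\delta$$
for all $x,y$ and all $S,S'$ that differ in one example.

We omit $\delta$ when it is $0$. The case $\varepsilon=0$ is uniform stability with rate $\delta$.

Let $\mathrm{Err}_{\mathcal P}(M(S))=\Pr_{(x,y)\sim\mathcal P,\,M}[M(S,x)\ne y]$. As in [DF20, LWY25], this error is averaged over the coins of $M$. The algorithm *PAC learns* a class $C$ with error $\alpha$ and confidence $1-\beta$ if, for every $\mathcal P$ labeled by a function in $C$, the error is at most $\alpha$ with probability at least $1-\beta$ over $S\sim\mathcal P^n$. In *agnostic* learning $\mathcal P$ is arbitrary and the target is $\mathrm{Opt}_{\mathcal P}(C)+\alpha$, where $\mathrm{Opt}_{\mathcal P}(C)$ is the infimum of the errors of functions in $C$.

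Dwork and Feldman proved that PAC learning with $\varepsilon$-private prediction takes between $\Omega(d/(\alpha\varepsilon))$ and $\tilde O(d/(\alpha\varepsilon))$ examples. Their algorithm takes a noisy vote among $\Theta(\log(1/\alpha)/\varepsilon)$ independently trained models. It therefore pays a factor $\log(1/\alpha)$ on every class, even with an optimal base learner. We ask what the cost of private prediction is for a *given* class, and which property of the class determines it.

## 2 Overview of the results

Throughout, $C\subseteq\{0,1\}^X$ contains at least three functions and has finite VC dimension $d$. We write
$$\gamma=\varepsilon+\delta,\qquad \kappa=\delta/\gamma,$$
and assume $0<\gamma\le1$ and $0<\beta\le1/4$. We set $1/0=\infty$. Hidden constants are universal unless a subscript says otherwise.

### 2.1 PAC learning

Consider a forecaster that assigns probability $q$ to the correct label and is charged
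$$\ell(q)=\ln\frac{1+\kappa}{q+\kappa}.$$
For pure privacy this is the log loss. The least loss against weights $a,b$ on the two labels is
$$G(a,b)=\min_{q\in[0,1]}\big[a\,\ell(q)+b\,\ell(1-q)\big],\qquad\text{with }0\cdot\infty=0.$$

For a finite $U\subseteq X$ and $h\in\{0,1\}^U$, let $h^x$ be $h$ with its value at $x$ flipped. The pair $\{h,h^x\}$ is an *edge in direction $x$*. For a distribution $\mu$ on $\{0,1\}^U$ define
$$H_x(\mu)=\sum_{\{h,h^x\}}G(\mu(h),\mu(h^x)),\qquad H(\mu)=\sum_{x\in U}H_x(\mu).$$
When $\kappa=0$, $H_x(\mu)$ is the Shannon entropy of the label of $x$ given all the other labels, and $H(\mu)$ is the *erasure entropy* of Verdú and Weissman [VW08].

**Definition 2.1.** The *erasure capacity* $K(m)=K_C(m)$ is the maximum of $H(\mu)$ over sets $U$ of at most $m$ points and distributions $\mu$ supported on the restriction $C|_U$.

Within a factor of $8$, $K(m)/m$ is the minimax expected loss $\ell$ of a non-private forecaster given $m-1$ examples (Proposition 3.5). Our main theorem says that it also governs private prediction.

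The *star number* $s$ of $C$ [HY15] is the supremum of $|U|$ over sets for which $C|_U$ contains a *star*, that is, some $h$ together with all $h^x$, $x\in U$. We have $d\le s\le\infty$.

**Theorem 2.2.** Let $\alpha^*$ be the infimum of the errors with which an $(\varepsilon,\delta)$-private prediction algorithm can PAC learn $C$ from $n$ examples with confidence $1-\beta$. Set
$$m=\lceil\gamma n\rceil,\qquad L=\ln\Big(1+\min\Big\{\frac md,\frac sd,\frac1\kappa\Big\}\Big),\qquad \Lambda=\ln\Big(2+\frac{dL}{K(m)}\Big).$$
Then
$$\Omega\Big(\min\Big\{1,\ \frac{K(m)}m+\frac{\ln(1/\beta)}n\Big\}\Big)\ \le\ \alpha^*\ \le\ O\Big(\frac{\min\{\Lambda K(m),\,dL\}}m+\frac{\ln(1/\beta)}n\Big).$$
Moreover, $\Lambda=O(\log(2+\min\{d,L\}))$.

Thus the logarithmic gap shrinks to at most its logarithm for every class. It disappears whenever $K(m)=\Omega(dL)$, which covers many standard classes.

**Corollary 2.3.** Let $\alpha$ be at most a small universal constant and let $R=\min\{1/\alpha,1/\kappa\}$. The sample complexity of PAC learning $C$ with $(\varepsilon,\delta)$-private prediction is
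$$\Theta\Big(\frac{N}{\alpha\gamma}+\frac{\ln(1/\beta)}{\alpha}\Big),\quad\text{where}\quad \Omega\big(d+\ln(1+\min\{R,s\})\big)\le N\le O\big(d\ln(1+\min\{R,s/d\})\big).$$
For the following classes one can take $N$ as shown.

| Class | $N$ |
|---|---|
| Thresholds on a line | $1$ |
| Parities on $p\ge2$ bits | $p$ |
| Unions of at most $k$ intervals in $\mathbb R$ | $k\ln(1+R)$ |
| Halfspaces in $\mathbb R^p$, $p\ge2$ | $p\ln(1+R)$ |
| Subsets of $[s]$ of size at most $d$ | $d\ln(1+\min\{R,s/d\})$ |
| Subsets of $\mathbb N$ with at most one element outside $[d-1]$ | $d+\ln(1+R)$ |

The last two rows attain the two ends of the range. Hence the VC dimension and the star number together do not determine the sample complexity, and a finer parameter is needed.

**Upper bound.** Two datasets that call for opposite labels at $x$ can both be confident only if they are far apart. We use forecasters trained on subsamples of many different sizes to assign confidence levels that obey this constraint. We then extend these levels to a Lipschitz function on all datasets.

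**Lower bound.** We draw a labeling from a distribution of maximal erasure entropy and repeat each example in proportion to how surprising its label is. The difficulty is that flipping one label may change the surprise of all the others, so the multiplicities could reveal that label. Maximality rules this out. If one label had too much influence on the rest, deleting its point would increase the erasure entropy.

### 2.2 Agnostic learning

For a fixed class, the star number decides whether a logarithmic factor is needed. This remains true without realizability.

**Theorem 2.4.** For $\varepsilon$-private prediction with confidence $3/4$, the following are equivalent.

1. The star number of $C$ is finite.
2. For all $\alpha,\varepsilon$, the class can be PAC learned from $O_C(1/(\alpha\varepsilon))$ examples.
3. For all $\alpha,\varepsilon$, the class can be agnostically learned from $O_C(1/(\alpha\varepsilon)+1/\alpha^2)$ examples.

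For thresholds our agnostic algorithm uses $O(1/(\alpha\varepsilon)+\ln(1/\beta)/\alpha^2)$ examples. The projected walk of [DF18] has a factor $\ln(1/\alpha)$ in both terms, and its agnostic guarantee there is in expectation.

### 2.3 Related work

Dagan and Feldman [DF20] improved the agnostic bound of [DF18] and proved nearly tight bounds for uniform stability. Li, Wang and Ye [LWY25] obtained the agnostic bound $\tilde O(d/(\alpha\varepsilon)+d/\alpha^2)$. These results are tight up to logarithmic factors and do not distinguish between classes of equal VC dimension. A separate line of work treats many queries [BTT18, NNSY23, Yan26].

The star number is known to control logarithmic factors for non-private empirical risk minimization [Han16]. Erasure capacity is an entropic version of the density of the one-inclusion graph of Haussler, Littlestone and Warmuth [HLW94], and Lemma 3.4 and Proposition 3.5 are routine adaptations of their method. Jiang [Jia26] uses a related leave-one-out value, together with the star number, for non-private classification with abstention.

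Several of our steps use known tools:

- the Lipschitz extension formula of McShane [McS34], an approach used for privacy in [BBDS13, KNRS13];
- the passage from leave-one-out bounds to high-probability bounds of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [ACSZ23];
- the resampling reduction from PAC learning to empirical learning of Bun, Nissim, Stemmer and Vadhan [BNSV15];
- in Section 6, a score of inverse-sensitivity type [AD20] and a graph decomposition of Atminas [Atm17].

**Organization.** Section 3 collects properties of erasure capacity. Section 4 proves the upper bound of Theorem 2.2. Section 5 proves the lower bound and Corollary 2.3. Section 6 treats agnostic learning.

## 3 Preliminaries

To avoid measurability questions we take data distributions to be discrete. The proofs apply to other distributions whenever the functions involved are measurable.

A *sample* is a finite multiset of examples, and sums over a sample count multiplicity. A sample is *realizable* if a function in $C$ agrees with it. We write $S+z$ and $S-z$ for adding and removing one copy of $z$, and $D(S,S')$ for the number of additions and removals needed to turn $S$ into $S'$. For $z=(x,y)$ let $\bar z=(x,1-y)$.

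Let $\eta=\kappa/(1+\kappa)\le1/2$. For $r\ge0$, let $\bar r$ be the projection of $r$ onto $[\eta,1/\eta]$.

**Differential privacy.** Define
$$\psi(p)=\ln\frac{p+\kappa}{1-p+\kappa}.$$
This function increases from $\ln\eta$ to $\ln(1/\eta)$ on $[0,1]$, and $\psi(1-p)=-\psi(p)$. Up to constants, privacy is a Lipschitz condition on $\psi$.

**Lemma 3.1.** Let $p,p'\in[0,1]$ be such that $\psi(p),\psi(p')$ are finite.

1. If $|\psi(p)-\psi(p')|\le\lambda$, then $p+\kappa\le e^\lambda(p'+\kappa)$, and the same holds for $1-p,\,1-p'$.
2. If $|\psi(p)-\psi(p')|\le\gamma/4$, then coins of bias $p$ and $p'$ satisfy the $(\varepsilon,\delta)$-privacy inequalities in both directions.
3. If the coins satisfy those inequalities, then $|\psi(p)-\psi(p')|\le2\gamma$.

*Proof.* Part 1 holds because the numerator and the denominator in $\psi$ move in opposite directions. For part 2, use $e^{\gamma/4}-1\le\gamma/2$ to get $p-p'\le\frac\gamma2(p'+\kappa)\le\varepsilon p'+\delta$. For part 3, $\delta=\kappa\gamma$ gives $p+\kappa\le e^\varepsilon p'+\kappa(1+\gamma)\le e^\gamma(p'+\kappa)$. The remaining inequalities follow by symmetry. ∎

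### 3.1 The function $G$

The function $G$ is nonnegative, symmetric and homogeneous of degree one, with $G(a,0)=0$. As a minimum of linear functions it is superadditive.

Substitute $u=(1-q+\kappa)/(q+\kappa)\in[\eta,1/\eta]$. Then $\ell(q)=\ln\frac{1+u}{1+\eta}$ and $\ell(1-q)=\ln\frac{1+1/u}{1+\eta}$, so
$$\frac{d}{du}\big[\ell(q)+r\,\ell(1-q)\big]=\frac{u-r}{u(1+u)}.\tag{1}$$
Hence, for $a>0$ and $r=b/a$,
$$G(a,b)=a\ln\frac{1+\bar r}{1+\eta}+b\ln\frac{1+1/\bar r}{1+\eta}.\tag{2}$$

**Lemma 3.2.** Let $a,a'>0$ and $b,b'\ge0$. Put $r=b/a$ and $w=\ln(1+\bar r)$, and define $r',w'$ in the same way.

1. If $a\le b$, then $\max\{0.4w,\ln\bar r\}\le G(a,b)/a\le2.5w$.
2. $G(a+a',b+b')-G(a,b)-G(a',b')\ge\frac14\min\{a,a'\}\,(\sqrt w-\sqrt{w'})^2$.

*Proof.* In part 1 we have $w\ge\ln2$. The lower bounds follow from the first term of (2), using $\eta\le1/2$ and $\eta\le1/\bar r$. The second term of (2) is zero if $\bar r=1/\eta$, and otherwise it is at most $b\ln(1+a/b)\le a$. So $G(a,b)/a\le w+1\le2.5w$.

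For part 2, let $J(r,u)=\int_{\bar r}^u\frac{v-r}{v(1+v)}\,dv$. By (1), the left side equals $\min_u[aJ(r,u)+a'J(r',u)]$. For $u\in[\eta,1/\eta]$ we have $J(r,u)\ge J(\bar r,u)\ge0$. The left side is therefore at least
$$\min\{a,a'\}\cdot\min_u\big[J(\bar r,u)+J(\bar r',u)\big].$$
Differentiating shows that this minimum is attained at $u_0=(\bar r+\bar r')/2$.

Assume $\bar r'\le\bar r$, substitute $\omega=\ln(1+v)$, and let $\omega_0=\ln(1+u_0)$. Since $\ln(1+v)/v$ decreases, $\bar r'/v\le w'/\omega\le\sqrt{w'/\omega}$ for $v>\bar r'$. Thus
$$J(\bar r',u_0)\ge\int_{w'}^{\omega_0}\Big(1-\sqrt{w'/\omega}\Big)d\omega=(\sqrt{\omega_0}-\sqrt{w'})^2.$$
Concavity of $\sqrt{\ln(1+v)}$ gives $\sqrt{\omega_0}\ge(\sqrt w+\sqrt{w'})/2$, which completes the proof. ∎

### 3.2 Erasure capacity

The maximum in Definition 2.1 is attained, because $G$ is continuous and there are finitely many possible restrictions to $m$ points up to renaming. Also $H_x(\mu)\le\ell(1/2)\le\ln2$.

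**Lemma 3.3.** Let $m\ge1$.

1. $K(m)$ is nondecreasing and $K(m)/m$ is nonincreasing.
2. If a restriction of $C$ contains a product of $k$ stars on disjoint sets of $b$ points, and $kb\le m$, then $K(m)\ge0.2\,k\ln(1+\min\{b,1/\kappa\})$. In particular,
$$K(m)\ge0.1\min\{d,m\},\qquad K(m)\ge0.2\ln(1+\min\{s,m,1/\kappa\}).\tag{3}$$
3. There is an example $z_0=(x_0,y_0)$ such that $C_0=\{h\in C:h(x_0)=y_0\}$ satisfies $K_{C_0}(m)\ge K(m)/2$.

*Proof.* (1) The first claim is immediate. For the second, take a maximizer on $m+1$ points and marginalize out the point with the smallest $H_x$. By superadditivity no other term decreases, so $K(m)\ge\frac m{m+1}K(m+1)$. If the maximizer uses fewer points, then $K(m)=K(m+1)$.

(2) On each star give mass $1/2$ to the center and $1/(2b)$ to each leaf, and apply Lemma 3.2(1). By homogeneity, $H$ is additive over product distributions. A shattered set gives a product of stars with $b=1$.

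(3) Let $\mu$ be a maximizer on $U$. If $|U|\ge2$, let $x_0$ minimize $H_x(\mu)$. The other terms sum to at least $K(m)/2$. By homogeneity, this sum is the average of $H$ over the conditional distributions given the label of $x_0$, so one label works. If $|U|\le1$, then $K(m)\le\ell(1/2)=G(1/2,1/2)$. Since $|C|\ge3$, two distinct functions agree at any chosen $x_0$. The uniform distribution on a point where they differ attains $G(1/2,1/2)$. ∎

Inequality (3) gives the last claim of Theorem 2.2. If $m\le d$, then $dL\le m\le10K(m)$. Otherwise $dL/K(m)\le\min\{10L,5d\}$.

**Lemma 3.4.** For every finite $U$ there are numbers $q_U(h,x)\in[0,1]$, for $h\in C|_U$ and $x\in U$, such that $q_U(h,x)+q_U(h^x,x)=1$ on every edge inside $C|_U$, and
$$\sum_{x\in U}\ell(q_U(h,x))\le K(|U|)\quad\text{for all }h\in C|_U.$$

*Proof.* The admissible vectors $q$ form a compact convex set. The function $\sum_h\mu(h)\sum_x\ell(q(h,x))$ is convex in $q$ and linear in $\mu$, and its minimum over $q$ is $H(\mu)\le K(|U|)$. For $\kappa>0$ it is continuous and the minimax theorem applies. For $\kappa=0$, the losses with parameter $\kappa'\downarrow0$ increase to $\ell$. The vectors that meet the required bound for these smaller losses form nested nonempty compact sets, and we take a point of their intersection. ∎

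**Proposition 3.5.** The minimax expected loss $\ell$ of a non-private forecaster, given $m-1$ i.i.d. examples labeled by a function in $C$, lies between $K(m)/(8m)$ and $K(m)/m$.

*Proof.* For the upper bound, repeat the label of the test point if it appeared in training or is forced by $C$. Otherwise use $q_U$ on the set of training and test points. Exchangeability and Lemma 3.4 give expected loss at most $K(m)/m$.

For the lower bound, draw the target from a maximizer $\mu$ for $C_0$ on a set $U\not\ni x_0$. Give mass $1/(2m)$ to each point of $U$ and the rest to $x_0$. Each $x\in U$ is an unseen test point with probability at least $1/(4m)$. On that event the forecast depends only on the other labels, so its expected loss is at least $H_x(\mu)$. ∎

## 4 Prediction privacy via subsampling at many rates

**Theorem 4.1 (upper bound of Theorem 2.2 restated).** There is an $(\varepsilon,\delta)$-private prediction algorithm that PAC learns $C$ from $n$ examples with confidence $1-\beta$ and error
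$$O\big(\min\{\Lambda K(m),dL\}/m+\ln(1/\beta)/n\big).$$

If $m\le d$, then $K(m)\ge0.1m$ and $dL\ge m\ln2$, so the bound is trivial. Assume $m>d$. Then $m\ge2$ and $\gamma n\ge m/2$. Set
$$\rho=\gamma/32,\qquad \tau=\ln(1+\min\{m/d,1/\kappa\}),\qquad \mathcal T=\{1,2,4,\dots\}\cap[1,2\tau].$$
We have $\ln2\le\tau\le\ln(1/\eta)$, and the largest element of $\mathcal T$ exceeds $\tau$.

### 4.1 Costs at one scale

A *$t$-cost* is a function $c(T,z)\ge0$, defined whenever $T+z$ is realizable, such that
$$c(T,z)+e^{-t}c(T,\bar z)\ge e^{-t}\quad\text{whenever $T+z$ and $T+\bar z$ are both realizable.}\tag{4}$$
Its *average* is $\bar c(S,z)=\mathbb E\,c(T,z)$, where $T$ keeps each element of $S$ independently with probability $\rho/t$. The average also satisfies (4).

**Lemma 4.2.** For every $t\in\mathcal T$ there is a $t$-cost $c_t$ such that, for all realizable $S$ with $|S|\le n$,
$$\sum_{z\in S}\bar c_t(S-z,z)\le\frac1\rho\min\{4K(m),\ td,\ tse^{-t}\}.$$

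*Proof.* For any $t$-cost $c$,
$$\sum_{z\in S}\bar c(S-z,z)=\frac t\rho\;\mathbb E\sum_{z\in T}c(T-z,z),\tag{5}$$
where $T$ is a subsample of $S$ at rate $\rho/t$. We give one construction for each term of the minimum and use the best one.

Let $z=(x,y)$. If $x$ occurs in $T$, then (4) imposes no constraint and we set $c(T,z)=0$. Otherwise let $U$ be the set of points of $T+z$ and let $h\in C|_U$ be their labeling.

*First construction.* Set $c(T,z)=2\ell(q_U(h,x))/t$. By Lemma 3.2(1) and $t\le2\ln(1/\eta)$, the left side of (4) is at least
$$\frac2tG(e^{-t},1)\ge\frac2te^{-t}\min\{t,\ln(1/\eta)\}\ge e^{-t}.$$
The inner sum in (5) is at most $2K(|T|)/t$. Lemma 3.3(1) gives $K(|T|)\le K(m)(1+|T|/m)$, and $\mathbb E|T|\le m$. So (5) is at most $4K(m)/\rho$.

*Second construction.* The edges inside $C|_U$ can be oriented with all out-degrees at most $d$ [HLW94]. Fix such an orientation for each $U$. Set $c(T,z)=1$ if an edge in direction $x$ leaves $h$, and $0$ otherwise. Then (4) holds and the inner sum is at most $d$.

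*Third construction.* Set $c(T,z)=e^{-t}$ if $h^x\in C|_U$, and $0$ otherwise. Then (4) holds. Since $h$ has at most $s$ neighbors in $C|_U$, the inner sum is at most $se^{-t}$. ∎

### 4.2 The algorithm

For realizable $S+z$, define the total cost and the margin
$$\Gamma(S,z)=\sum_{t\in\mathcal T}\bar c_t(S,z),\qquad g(S,z)=\min\Big\{\tau,\ \ln\frac1{8e\,\Gamma(S,z)}\Big\}.$$
Call $(S,z)$ *confident* if $S+z$ is realizable and $g(S,z)\ge0$. For an arbitrary sample $S$, let
$$F(S,x)=\max\Big\{-\tau,\ \sup_{S':\,(S',(x,1))\text{ confident}}\big[g(S',(x,1))-4\rho D(S,S')\big]\Big\}.$$
This value lies in $[-\tau,\tau]$ and hence in the range of $\psi$.

> **Multiscale predictor**
>
> **Input:** examples $z_1,\dots,z_n$ and a point $x$. Let $S_k$ be the sample $\{z_1,\dots,z_k\}$.
>
> 1. Choose a uniformly random integer $k\in(n/2,n]$.
> 2. Output $1$ with probability $\psi^{-1}(F(S_{k-1},x))$, and $0$ otherwise.

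**Lemma 4.3.** The multiscale predictor is $(\varepsilon,\delta)$-private.

*Proof.* Replacing one example changes each $D(S_{k-1},S')$ by at most $2$, so it changes $F$ by at most $8\rho=\gamma/4$. Apply Lemma 3.1(2) for each $k$ and average. ∎

The next lemma shows that the extension $F$ respects the margins of both labels.

**Lemma 4.4.** If $(S,z)$ and $(S',\bar z)$ are both confident, then both margins are at most $2\rho D(S,S')$.

*Proof.* Write $D=D(S,S')$. By symmetry it suffices to bound $g(S,z)$, and we may assume $\rho D<\tau$. Let $t$ be the smallest element of $\mathcal T$ with $t\ge\rho D$. Then $t\le1+2\rho D$.

A subsample of $S$ at rate $\rho/t$ avoids $S\setminus S'$ with probability at least $(1-\rho/t)^D\ge4^{-\rho D/t}\ge1/4$. Conditioned on this event it is a subsample of $S\cap S'$. The same holds for $S'$. Therefore
$$\bar c_t(S\cap S',z)\le4\Gamma(S,z),\qquad \bar c_t(S\cap S',\bar z)\le4\Gamma(S',\bar z)\le1/2.$$
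Now (4) gives $4\Gamma(S,z)\ge e^{-t}/2$. Hence $g(S,z)\le t-1\le2\rho D$. ∎

Let $\pi(S,(x,y))=|\psi^{-1}(F(S,x))-y|$ be the probability of a mistake when predicting with $F(S,x)$.

**Lemma 4.5.** Every realizable $S$ with $|S|\le n$ satisfies $\sum_{z\in S}\pi(S-z,z)\le B$, where $B=O(\min\{\Lambda K(m),dL\}/\gamma)$.

*Proof.* We first show that, for realizable $S+z$,
$$\pi(S,z)\le8e\,\Gamma(S,z)+d/m.\tag{6}$$
If $(S,z)$ is not confident, the right side exceeds $1$. Suppose it is confident, with margin $g$. If $z=(x,1)$, then $F(S,x)\ge g$ by taking $S'=S$. If $z=(x,0)$, Lemma 4.4 bounds every term of the supremum by $-2\rho D(S,S')\le-g$, so $F(S,x)\le-g$.

In both cases $\psi(\pi)\le-g$, which implies $\pi\le e^{-g}$. If $g<\tau$, then $e^{-g}=8e\Gamma$. If $g=\tau=\ln(1+m/d)$, then $e^{-g}\le d/m$. If $g=\tau=\ln(1/\eta)$, then $\psi(\pi)\le\psi(0)$ and $\pi=0$. This proves (6).

By (6), Lemma 4.2 and $n/m\le1/\gamma$,
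$$\sum_{z\in S}\pi(S-z,z)\le\frac d\gamma+\frac{8e}\rho\sum_{t\in\mathcal T}\min\{4K(m),\,td,\,tse^{-t}\}.$$
Consider the scales $t\le2L$. Their terms sum to at most $4dL$. They also sum to $O(\Lambda K(m))$: the terms with $td\le K(m)$ total at most $2K(m)$, and there are $O(\Lambda)$ others, each at most $4K(m)$.

Scales $t>2L$ occur only if $L=\ln(1+s/d)$. For them $s\le de^{t/2}$, so their terms sum to at most $d\sum_tte^{-t/2}=O(d)$. Finally, $d=O(\min\{\Lambda K(m),dL\})$ by (3) and $L\ge\ln2$. ∎

### 4.3 Generalization

*Proof of Theorem 4.1.* We follow the two-martingale argument of [ACSZ23]. For $n/2<k\le n$, let $Y_k=\pi(S_{k-1},z_k)$ and $Z_k=\mathbb E[Y_k\mid z_1,\dots,z_{k-1}]$. The error of the predictor is the average of the $Z_k$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, conditioning forwards gives $\mathbb E\exp\big(\sum_k(Z_k/2-Y_k)\big)\le1$.

Next condition on the multiset $S_k$ and on $z_{k+1},\dots,z_n$. This fixes $Y_{k+1},\dots,Y_n$ and leaves $z_k$ uniform in $S_k$. By Lemma 4.5 the conditional mean of $Y_k$ is at most $B/k$. Since $e^y\le1+2y$ on $[0,1]$, conditioning backwards gives
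$$\mathbb E\exp\Big(\sum_kY_k\Big)\le\exp\Big(2B\sum_k\frac1k\Big)\le e^{2B}.$$

Two applications of Markov's inequality show that $\sum_kZ_k\le4B+4\ln(2/\beta)$ with probability at least $1-\beta$. The error is then at most $8(B+\ln(2/\beta))/n$. As $\gamma n\ge m/2$, this is the claimed bound. ∎

## 5 Lower bound via maximal erasure entropy

**Theorem 5.1 (lower bound of Theorem 2.2 restated).** If an $(\varepsilon,\delta)$-private prediction algorithm $M$ PAC learns $C$ from $n$ examples with error $\alpha$ and confidence $1-\beta\ge3/4$, then
$$\alpha=\Omega\big(\min\{1,\ K(m)/m+\ln(1/\beta)/n\}\big).$$

The confidence term is classical. Take two functions that agree at $x_0$ and differ at $x_1$. Give $x_1$ mass $\zeta=\min\{1/2,\ln(1/\beta)/(2n)\}$ and give the rest to $x_0$. With probability $(1-\zeta)^n>\beta$ the dataset contains only $x_0$, and on this dataset one of the two targets has error at least $\zeta/2$.

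It remains to prove $\alpha=\Omega(K(m)/m)$. We may assume $0<\alpha\le1/2$.

### 5.1 From PAC error to empirical error

We resample as in [BNSV15], and use a trimmed mean to remove the failure probability.

**Lemma 5.2.** There are numbers $p(S,x)\in[0,1]$, for nonempty samples $S$ and $x\in X$, such that:

1. $|\psi(p(S+z,x))-\psi(p(S,x))|\le6\gamma n/|S|$ for all $S,z,x$;
2. $\sum_{(x,y)\in S}|p(S,x)-y|\le24\alpha|S|$ for all realizable $S$.

*Proof.* Flip the output of $M$ with probability $\alpha$, and let $P(T,x)\in[\alpha,1-\alpha]$ be the resulting probability of the label $1$ on dataset $T$. The modified algorithm is private and has error at most $2\alpha$ with probability at least $3/4$. By Lemma 3.1(3), replacing one example changes $\psi(P(T,x))$ by at most $2\gamma$.

Let $T$ consist of $n$ independent uniform draws from $S$, and let $Q_S$ be the quantile function of $\psi(P(T,x))$. Define $p(S,x)$ by
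$$\psi(p(S,x))=3\int_{1/3}^{2/3}Q_S(u)\,du.$$
The draws from $S$ and from $S+z$ can be coupled to differ in at most $n/|S|$ positions in expectation. The $L_1$ distance between two quantile functions is at most the expected absolute difference under any coupling. Hence $\int_0^1|Q_S-Q_{S+z}|\le2\gamma n/|S|$, which gives part 1.

For part 2, let $\mathcal G$ be the event that the modified algorithm, run on $T$, has error at most $2\alpha$ on the uniform distribution over $S$. Each of $P(T,x)\ge p(S,x)$ and $P(T,x)\le p(S,x)$ has probability at least $1/3$. So, with probability at least $1/3-1/4=1/12$, both $\mathcal G$ and $|P(T,x)-y|\ge|p(S,x)-y|$ hold. It follows that
$$|p(S,x)-y|\le12\,\mathbb E\big[|P(T,x)-y|\,\mathbf 1_{\mathcal G}\big].$$
Sum this over $(x,y)\in S$. ∎

### 5.2 Maximizers have small influences

Take $z_0$ and $C_0$ from Lemma 3.3(3). Let $\mu$, on a set $U$, attain $K_0=K_{C_0}(m)\ge K(m)/2$. We may assume $x_0\notin U$, since its label is constant. For $h$ in the support of $\mu$, define the *surprise* at $x$ by
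$$w_x(h)=\ln(1+\bar r),\qquad r=\mu(h^x)/\mu(h).$$

From now on, edges have both endpoints in the support, since the others contribute nothing to $H(\mu)$. For an edge $\sigma=\{h,h'\}$ in direction $x$ with $\mu(h)\le\mu(h')$, put
$$a_\sigma=\mu(h),\qquad w_\sigma=w_x(h),\qquad \Delta_\sigma=\sum_{x'\ne x}\Big(\sqrt{w_{x'}(h)}-\sqrt{w_{x'}(h')}\Big)^2.$$
Call $\sigma$ *quiet* if $\Delta_\sigma\le40w_\sigma$.

**Lemma 5.3.** $\sum_{\sigma\text{ quiet}}a_\sigma w_\sigma\ge K_0/5$.

*Proof.* Fix $x\in U$ and let $\mu^{-x}$ be the marginal on $U\setminus\{x\}$. Consider a square $\{h,h^{x'},h^x,h^{xx'}\}$ of the cube with $x'\ne x$, and denote its masses by $a,b,a',b'$ in this order. Marginalizing merges its two sides in direction $x'$, which increases their contribution by
$$I=G(a+a',b+b')-G(a,b)-G(a',b')\ge0.$$
Summing over all such squares gives $H(\mu^{-x})=H(\mu)-H_x(\mu)+\sum I$. Since $\mu$ is a maximizer, $H(\mu^{-x})\le H(\mu)$. Hence $\sum I\le H_x(\mu)$.

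Each square contains at most two edges $\sigma$ in direction $x$. For each of them, Lemma 3.2(2) bounds the $x'$-term of $a_\sigma\Delta_\sigma$ by $4I$. Summing over squares and over $x$ gives
$$\sum_\sigma a_\sigma\Delta_\sigma\le8K_0.$$
The edges that are not quiet therefore contribute at most $K_0/5$ to $\sum_\sigma a_\sigma w_\sigma$. By Lemma 3.2(1) the full sum is at least $2K_0/5$. ∎

### 5.3 The hard samples

Let $\theta=10^{-3}$. For a labeling $h$ of $U$ and a vector $\nu$ of nonnegative integers, let $S(h,\nu)$ contain $6000m$ copies of $z_0$ and $1+\nu_x$ copies of $(x,h(x))$ for each $x\in U$. Let $S_h=S(h,\nu)$, where the $\nu_x$ are independent Poisson variables with means $\theta w_x(h)$.

Any two of these samples are joined by a shortest sequence of additions and removals that keeps the copies of $z_0$. Since $\gamma n\le m$, Lemma 5.2(1) gives
$$|\psi(p(S,x))-\psi(p(S',x))|\le\theta D(S,S').\tag{7}$$

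For $\sigma=\{h,h'\}$ in direction $x$, let $A_\sigma$ be $\mu(h)$ times the expected total error of $p(S_h,\cdot)$ on the copies of $x$ in $S_h$, plus the corresponding quantity for $h'$.

**Lemma 5.4.** Every quiet edge satisfies $A_\sigma\ge\theta a_\sigma w_\sigma/8$.

*Proof.* Let $a=\mu(h)\le\mu(h')=b$ and $w=w_\sigma$. The definition of surprise gives
$$w_x(h')\le\ln2\le w,\qquad b\ge a(e^w-1)\ge awe^{w/2},\qquad \kappa\le3e^{-w},$$
where the last inequality follows from $e^w\le1+1/\eta\le3/\kappa$. Let $f(S)$ be the probability that $p(S,x)$ assigns to the label $h(x)$. Then
$$A_\sigma\ge a\,\mathbb E\big[(1+\nu_x)(1-f(S_h))\big]+b\,\mathbb E f(S_{h'}).$$

*Case 1: the event $\mathcal A=\{f(S_h)<1/2\}$ has probability at least $1/2$.* Since $\mathbb E[1/(1+\nu_x)]\le1/(\theta w)$, Cauchy–Schwarz gives
$$\mathbb E[(1+\nu_x)\mathbf 1_{\mathcal A}]\ge\theta w\Pr[\mathcal A]^2\ge\theta w/4.$$
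The first term of $A_\sigma$ is then at least $\theta aw/8$.

*Case 2: $f(S_h)\ge1/2$ with probability at least $1/2$.* We pass from $S_h$ to $S_{h'}$ through an intermediate sample. Privacy controls the first step and a change of measure controls the second.

For $x'\ne x$ let $v_{x'}=\min\{w_{x'}(h),4w_{x'}(h')\}$. For any $w_1,w_2\ge0$ and $v=\min\{w_1,4w_2\}$,
$$w_1-v\le2(\sqrt{w_1}-\sqrt{w_2})^2,\qquad (v-w_2)^2\le9w_2(\sqrt{w_1}-\sqrt{w_2})^2.\tag{8}$$
The first inequality follows from $u^2-4\le2(u-1)^2$. The second holds because $v$ lies between $w_1$ and $w_2$, and $\sqrt v+\sqrt{w_2}\le3\sqrt{w_2}$.

Thin each $\nu_{x'}$ independently to a Poisson variable $\tilde\nu_{x'}\le\nu_{x'}$ of mean $\theta v_{x'}$. Let $\tilde\nu_x$ be an independent Poisson variable of mean $\theta w_x(h')$, and put $\tilde S=S(h',\tilde\nu)$. By (8) and quietness,
$$\mathbb E\,D(S_h,\tilde S)\le2+2\theta w+2\theta\Delta_\sigma\le4w.$$
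With probability at least $1/4$ we therefore have both $f(S_h)\ge1/2$ and $D(S_h,\tilde S)\le16w$. On this event $\theta D\le w/10$, so (7) and Lemma 3.1(1) give
$$f(\tilde S)\ge e^{-w/10}\big(\tfrac12+\kappa\big)-\kappa\ge\tfrac12e^{-w/10}-0.3\,we^{-w}\ge\tfrac14e^{-w/10}.$$

Let $\mathcal B$ be the set of count vectors $\nu'$ with $f(S(h',\nu'))\ge\frac14e^{-w/10}$. Let $P$ be the law of $\tilde\nu$ and $Q$ the law of the counts of $S_{h'}$. We have shown that $P(\mathcal B)\ge1/4$. Both laws are products of Poisson distributions, so (8) yields
$$\mathbb E_Q\Big[\Big(\frac{dP}{dQ}\Big)^2\Big]=\exp\Big(\theta\sum_{x'\ne x}\frac{(v_{x'}-w_{x'}(h'))^2}{w_{x'}(h')}\Big)\le e^{9\theta\Delta_\sigma}\le e^{0.36w}.$$
Coordinates with $w_{x'}(h')=0$ also have $v_{x'}=0$ and are omitted from the sum. By Cauchy–Schwarz, $Q(\mathcal B)\ge e^{-0.36w}/16$. Hence
$$b\,\mathbb Ef(S_{h'})\ge awe^{w/2}\cdot e^{-0.46w}/64\ge\theta aw/8.\qquad∎$$

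*Proof of Theorem 5.1.* Draw $h\sim\mu$. Since $w_x(h)\le\eta+\mu(h^x)/\mu(h)$, we have $\mathbb E\,w_x(h)\le3/2$, and so $\mathbb E|S_h|\le6002m$. Every $S_h$ is realizable, and each pair $(h,x)$ belongs to at most one edge. Lemmas 5.2(2), 5.4 and 5.3 give
$$24\alpha\cdot6002m\ \ge\ \sum_{\sigma\text{ quiet}}A_\sigma\ \ge\ \frac{\theta K_0}{40}\ \ge\ \frac{\theta K(m)}{80}.\qquad∎$$

### 5.4 Applications to specific classes

*Proof of Corollary 2.3.* Let $L'=\ln(1+\min\{R,s/d\})\ge\ln2$, and take $m$ of order $AdL'/\alpha$ for a constant $A\ge2$. Then $L=O(L'+\ln A)$, so $dL/m=O(\alpha\ln(A)/A)$. For large $A$, Theorem 4.1 gives the upper bound. Increasing $n$ further to accommodate the confidence term does not increase $dL/m$.

Conversely, error $\alpha$ requires $n=\Omega(\ln(1/\beta)/\alpha)$ and $K(m)=O(\alpha m)$. For small $\alpha$, the first inequality of (3) gives $m=\Omega(d/\alpha)$ and $m\ge2$, so $n\ge m/(2\gamma)$. The second then gives $m=\Omega(\ln(1+\min\{R,s\})/\alpha)$.

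We turn to the table. Thresholds have $s\le2$. Parities have $s=d=p$, since the points of a star are linearly independent. This gives the first two rows.

Suppose a restriction of $C$ to $u\ge k$ points contains all subsets of size at most $k$, where $u$ may be infinite. Lemma 3.3(2) applies with $b=\lfloor\min\{u,m\}/k\rfloor$. Since $m=\Omega(k/\alpha)$, it gives
$$m=\Omega\big(k\ln(1+\min\{R,u/k\})/\alpha\big).$$
This matches the upper bound for unions of $k$ intervals, where $d=2k$, and for subsets of $[s]$. For halfspaces, $d=p+1$ and we use the moment curve with $k=\lfloor p/2\rfloor$: a set $W$ of at most $k$ parameter values is cut out by $-\prod_{a\in W}(t-a)^2\ge0$.

In the last row the general lower bound applies, and the general upper bound suffices when $d\le2$. For larger $d$, answer queries in $[d-1]$ and in its complement with separate predictors, each of which relabels the examples of the other part by $0$. The first learns a class with VC dimension and star number $d-1$. The second learns a class of VC dimension $1$. Their errors add, and each query uses only one of them. ∎

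## 6 Agnostic learning of thresholds and classes of finite star number

A *chain partition of order $k$* consists of partitions $X=X_1\cup\dots\cup X_k$ and $C=C_1\cup\dots\cup C_k$, with empty parts allowed, such that every $C_j|_{X_i}$ is totally ordered pointwise. Thresholds have one of order $1$. For other classes we use the following result.

**Theorem 6.1 ([Atm17, Theorem 2.1]).** For every $r$ there is a $k$ with the following property. Suppose a finite bipartite graph contains neither a matching with $r$ edges nor its bipartite complement as an induced subgraph. Then each side can be split into at most $k$ parts so that no pair of parts contains an induced matching with two edges.

**Lemma 6.2.** A class of finite star number $s$ has a chain partition whose order depends only on $s$.

*Proof.* Join $h\in C$ to $x\in X$ when $h(x)=1$. An induced matching with $s+2$ edges, or its bipartite complement, becomes a star on $s+1$ points when one point is dropped. So Theorem 6.1 applies to every finite induced subgraph with $r=s+2$. A pair of parts has no induced two-edge matching exactly when the corresponding restrictions are totally ordered. Each such constraint involves four vertices, so compactness of $[k]^{X\sqcup C}$ gives a partition of the whole graph. ∎

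Let $\mathrm{mis}_i(h)$ count the mistakes of $h$ on the examples that lie in $X_i$, and let $\mathrm{mis}(h)=\sum_i\mathrm{mis}_i(h)$. A minimum over the empty set is $\infty$.

> **Chain predictor**
>
> **Input:** a dataset $S$ and a point $x\in X_i$.
>
> 1. Choose $j$ with probability proportional to $\exp(-\frac\varepsilon4\min_{h\in C_j}\mathrm{mis}(h))$.
> 2. Let $\Phi(x)=\min_{h\in C_j:\,h(x)=0}\mathrm{mis}_i(h)-\min_{h\in C_j:\,h(x)=1}\mathrm{mis}_i(h)$.
> 3. Draw $\xi$ from the Laplace distribution of scale $4/\varepsilon$. Output $1$ if $\Phi(x)>\xi$, and $0$ otherwise.

**Theorem 6.3.** Suppose $C$ has a chain partition of order $k$. The chain predictor $M$ is $\varepsilon$-private. For every $\mathcal P$, with probability at least $1-\beta$,
$$\mathrm{Err}_{\mathcal P}(M(S))\le\mathrm{Opt}_{\mathcal P}(C)+\frac{8k}{\varepsilon n}+O\Big(\sqrt{\frac{k+\ln(1/\beta)}n}\Big).$$

*Proof.* Step 1 is the exponential mechanism [MT07]. It is $\varepsilon/2$-private, and the expected score of its choice exceeds the minimum by at most $4\ln(k)/\varepsilon$. Given $j$, the value $\Phi(x)$ either has sensitivity at most $2$ or takes the same infinite value on all datasets. So Step 3 is $\varepsilon/2$-private, and composition gives privacy.

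Fix $j$ and a non-integer $\xi$, and consider the output as a function of $x$. Let
$$V_i=\{h\in C_j:\ \mathrm{mis}_i(h)\le\min\nolimits_{C_j}\mathrm{mis}_i+|\xi|\}.$$
On $X_i$, the output is the pointwise minimum of $V_i$ if $\xi>0$, and the pointwise maximum if $\xi<0$. Since $V_i$ is a chain there, the output agrees with some member of $V_i$ on any given finite subset of $X_i$. It therefore makes at most $\min_{C_j}\mathrm{mis}+k|\xi|$ mistakes on $S$. Averaging over $j$ and $\xi$ gives at most $\min_C\mathrm{mis}+8k/\varepsilon$ mistakes.

Let $C'_j$ consist of the functions that, on each $X_i$, are the pointwise minimum or maximum of a nonempty subset of $C_j$. This class shatters at most one point in each $X_i$, so its VC dimension is at most $k$. By Sauer's lemma, $C'=\bigcup_jC'_j$ has VC dimension $O(k)$. It contains $C$ and every possible output function.

By the VC uniform convergence theorem [SB14, Theorem 6.8], with probability at least $1-\beta$ the empirical and true errors of all functions in $C'$ differ by $O(\sqrt{(k+\ln(1/\beta))/n})$. Combining this with the empirical bound proves the theorem. ∎

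*Proof of Theorem 2.4.* Statement 1 implies statement 2 by Corollary 2.3. It implies statement 3 by Lemma 6.2 and Theorem 6.3. If $s=\infty$, Corollary 2.3 gives the lower bound $\Omega(\ln(1/\alpha)/(\alpha\varepsilon))$ already in the realizable case. This contradicts statement 2, and with $\varepsilon=\alpha$ it contradicts statement 3. ∎

## 7 Discussion

A purely private predictor cannot rule out a label that it must favor on a nearby dataset. A forecaster under log loss cannot rule out a label that might be correct. Theorem 2.2 shows that these two constraints have nearly the same cost on every class.

We do not know whether the factor $\Lambda$ is necessary. It enters only in Lemma 4.5, where the costs of different subsampling rates are added. In the agnostic setting we have identified the classes that need no logarithmic factor, but the constant supplied by Theorem 6.1 is very large, and a quantitative analogue of Theorem 2.2 remains open. Finally, the multiscale predictor takes a supremum over all samples, and we make no claim that it can be computed efficiently.
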